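# On the set of growth rates that make heterogeneous traffic Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Poisson sessions start with intensity $T^\gamma$, and observe their cumulative input on the time scale $T$. For finitely many heavy-tailed streams sharing a finite-variance rate distribution, López-Oliveros and Resnick (2010) showed that one fast-growing stream makes the limit Gaussian. The Gaussian exponents $\gamma$ then form a half-line. We determine what remains of this for infinitely many streams with their own rates, assuming that a limit exists for every $\gamma>0$. Under finite variance, the possible sets of Gaussian exponents are exactly the $G_\delta$ sets. For instance, one network converges to fractional Brownian motion if and only if $\gamma$ is irrational. A duration-weighted rate moment of order $\rho>2$ forces Gaussian limits for $\gamma>\rho/(\rho-2)$, and this bound is best possible. For every network, the limit is stable and belongs to an explicit list for all but countably many $\gamma$. Its index can be any function of Baire class one that satisfies, with a margin, two necessary inequalities.

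## 1. Introduction

Network measurements can be aggregated in two directions. Horizontal aggregation lengthens the time window $T$, and vertical aggregation raises the intensity $\lambda$ at which sessions start. A Gaussian model is usually defended on the grounds that a link has enough of both. With heavy-tailed session durations, the two must be compared, and a convenient way to do so is to put $\lambda=T^\gamma$.

For one stream with finite-variance rates, the outcome is well understood. Small exponents give stable Lévy motion, large exponents give fractional Brownian motion (fBm), and one critical exponent gives a limit that is not stable (Mikosch et al., 2002; Gaigalas and Kaj, 2003; Kaj and Taqqu, 2008). López-Oliveros and Resnick (2010) carried this picture over to finitely many streams with different duration tails and a common rate distribution. They concluded that a single fast-growing stream supplies all the vertical aggregation that fBm requires.

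Later work studies such changes of limit under the name *scaling transition* (Puplinskaitė and Surgailis, 2016). Leipus et al. (2021) give conditions under which general shot-noise and regenerative inputs have a single transition. Pilipauskaitė and Surgailis (2016) find two critical exponents in a random grain model and treat traffic whose rates are tied to its durations. Damarackas and Paulauskas (2019) widen the definition so as to allow several transition points. In all the published examples known to us, the exponents fall into finitely many intervals, with one type of limit on each.

Real traffic, however, has very many classes of sessions, and they run at different rates. Allowing for this, we

- find the exact growth exponent beyond which a moment condition on the rates guarantees a Gaussian limit;
- show that below this exponent there need be no threshold at all, and identify the sets of Gaussian exponents that occur;
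- prove that, for any network, only countably many exponents can give a limit that is not stable.

An example shows what can happen. There is a finite-variance superposition of countably many streams, in fixed proportions, with the following properties. Each stream has a constant rate and a Pareto duration tail, with the same index for all streams. For $\gamma\ge1$, every stream is in the fast-growth regime, so any finite number of them give fBm. Yet the total input converges to fBm with Hurst exponent $3/4$ when $\gamma$ is irrational, and to an infinite-variance stable process when $\gamma$ is rational. These are full limits as $T\to\infty$. This separates the example from the subsequence phenomena that go back to Doeblin (1940).

Section 2 sets up the model. Section 3 states the results and proves the restrictions that all networks obey. Section 4 constructs the examples, and Section 5 collects the technical lemmas.

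### 1.1. Notation

| Symbol | Meaning |
|---|---|
| $\xrightarrow{fidi}$ | Convergence of finite-dimensional distributions. |
| $\mathring N$ | The Poisson random measure $N$ minus its mean measure. |
| $V^{*c}$ | For infinitely divisible $V$, the process whose log characteristic functions are $c$ times those of $V$. |
| Strictly stable | $V^{*k}\overset d=c_kV$ for every integer $k\ge2$ and some $c_k>0$. |
| Baire class one | A pointwise limit of continuous functions. |
| $F_\sigma$, $G_\delta$ | A countable union of closed subsets of $(0,\infty)$, and the complement of such a set. |
| $g(y)$, $\psi(y)$ | $e^{iy}-1-iy$ and $y\wedge y^2$. |
| $C$ | A finite positive constant that may change from line to line. |

## 2. The model and standing assumptions

A session $(s,u,r)$ starts at time $s$, lasts for time $u$ and transmits at rate $r$. A *network* is a nonzero finite measure $\mu(du,dr)$ on $(0,\infty)^2$ with $\int u(1+r)\,d\mu<\infty$. For example, independent streams with weights $w_j$, duration laws $F_D^{(j)}$ and rate laws $F_R^{(j)}$ give
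$$\mu=\sum_j w_j\,F_D^{(j)}\otimes F_R^{(j)} .$$
We call such a network a *Pareto superposition* if there are countably many streams, every $F_R^{(j)}$ is a point mass, and $\bar F_D^{(j)}(u)\sim c_ju^{-\alpha_D}$ with $c_j>0$ and a common $\alpha_D\in(1,2)$.

Put $M_\rho=\int ur^\rho\,d\mu$, and let $M_\infty<\infty$ mean that the rates are bounded. The condition $M_2<\infty$ says that the instantaneous total rate has finite variance. If rates and durations are independent, $M_\rho<\infty$ just says that the rate has a finite moment of order $\rho$.

Let $L_t(s,u)=|[0,t]\cap[s,s+u]|$. Then
$$L_t(s,u)\le t\wedge u,\qquad \int L_t(s,u)\,ds=tu,\qquad L_{ct}(cs,cu)=cL_t(s,u).\tag{2.1}$$
With $N_\lambda$ a Poisson random measure of mean $\lambda\,ds\,\mu(du,dr)$, the centered cumulative input is
$$\mathring A_\lambda(t)=\int rL_t(s,u)\,\mathring N_\lambda(ds,du,dr).$$
For real $z_1,\dots,z_m$ and times $t_1,\dots,t_m$, write $\phi=\sum_jz_jL_{t_j}$. Then
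$$\ln E\exp\Big\{i\sum_jz_j\mathring A_\lambda(t_j)\Big\}=\lambda\iint g(r\phi(s,u))\,ds\,\mu(du,dr).\tag{2.2}$$

We call $\gamma>0$ a *convergence exponent* if, for some $a_\gamma(T)>0$,
$$Y_{\gamma,T}:=\frac{\mathring A_{T^\gamma}(T\,\cdot)}{a_\gamma(T)}\xrightarrow{fidi}V_\gamma,\qquad T\to\infty,$$
with $V_\gamma(1)$ nondegenerate. By convergence of types, $V_\gamma$ is unique up to a positive factor. A network is *convergent* if every $\gamma>0$ is a convergence exponent.

For $1<\alpha\le2$ and $1/\alpha\le h\le1$, define an $\alpha$-stable, $h$-self-similar process $X_{\alpha,h}$ as follows.

- If $\alpha=2$, it is fBm with Hurst exponent $h$ (a Gaussian random line if $h=1$).
- If $\alpha<2$ and $h=1/\alpha$, it is the centered $\alpha$-stable Lévy motion $\Lambda_\alpha$, totally skewed to the right.
- If $\alpha<2$ and $h=1$, it is the random line $t\Lambda_\alpha(1)$.
- If $\alpha<2$ and $1/\alpha<h<1$, it is the stable process $\int rL_t\,d\mathring N$ appearing in Kaj and Taqqu (2008), where $N$ has mean measure
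$$ds\;u^{-2-\alpha(1-h)}du\;r^{-\alpha-1}dr.\tag{2.3}$$

For comparison, we recall the known result for power-law tails and intensities. It is not used in the proofs.

**Theorem 2.1** (López-Oliveros and Resnick, 2010, Corollary 2.2). *Take finitely many streams in fixed proportions, with a common rate law of finite variance and $\bar F_D^{(j)}(u)\sim c_ju^{-\alpha_j}$, $1<\alpha_j<2$. Let $\alpha_D=\min_j\alpha_j$. The network is convergent. Its limit is a multiple of $\Lambda_{\alpha_D}$ for $\gamma<\alpha_D-1$, a compensated Poisson integral for $\gamma=\alpha_D-1$, and a multiple of fBm with Hurst exponent $(3-\alpha_D)/2$ for $\gamma>\alpha_D-1$.*

## 3. Behavior of the limit as the growth exponent varies

Put $\gamma^*(\rho)=\rho/(\rho-2)$, with $\gamma^*(2)=\infty$ and $\gamma^*(\infty)=1$. For a convergent network, let
$$\mathcal N=\{\gamma>0:V_\gamma\text{ is not Gaussian}\}.$$
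Our main result describes this set.

**Theorem 3.1.** *Let $2\le\rho\le\infty$.*

*(a) If a network is convergent and $M_\rho<\infty$, then $\mathcal N$ is an $F_\sigma$ set containing no $\gamma>\gamma^*(\rho)$.*

*(b) Let $F\subset(0,\infty)$ be an $F_\sigma$ set. If $\rho>2$, assume $\sup F<\gamma^*(\rho)$. Then there is a convergent Pareto superposition with $M_\rho<\infty$ and $\mathcal N=F$. Its limit is a multiple of fBm for $\gamma\notin F$, and is stable with infinite variance for $\gamma\in F$.*

We deduce this from a description of the whole family $(V_\gamma)$. Given a number $h_0$ and a Borel function $\sigma:(0,\infty)\to[0,\frac12]$, write
$$G(\gamma)=h_0+\int_0^\gamma\sigma(v)\,dv,\qquad \frac1{\alpha(\gamma)}=\frac12+\sigma(\gamma),\qquad h(\gamma)=G(\gamma)-\gamma\sigma(\gamma).\tag{3.1}$$

**Theorem 3.2.** *(a) For any network, there is a countable set $E$ such that, for every convergence exponent $\gamma\notin E$, the limit $V_\gamma$ is a positive multiple of some $X_{\alpha,h}$.*

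*(b) If the network is convergent, there are $h_0$ and a function $\sigma:(0,\infty)\to[0,\frac12]$ of Baire class one such that $\mathcal N=\{\sigma>0\}$ and the parameters in (a) are given by (3.1). In particular,*
$$G(\gamma)-(1+\gamma)\sigma(\gamma)\ge\tfrac12,\qquad\gamma\notin E.\tag{3.2}$$
*If also $M_2<\infty$, then $G(\infty)\le1$.*

Apart from a margin in the two inequalities, there are no further restrictions on the index and the Hurst exponent.

**Theorem 3.3.** *Let $\sigma:(0,\infty)\to[0,\frac12]$ be of Baire class one. Suppose that $h_0$ and some $\delta>0$ satisfy*
$$G(\gamma)-(1+\gamma)\sigma(\gamma)\ge\tfrac12+\delta\quad(\gamma>0),\qquad G(\infty)<1.\tag{3.3}$$
*Let $E$ be a countable, possibly empty, subset of $\{\sigma>0\}$. Let $b\in(0,\infty]$ be such that $\sigma=0$ on $[b,\infty)$. Then there is a convergent Pareto superposition with $M_2<\infty$ such that:*

*(i) for $\gamma\notin E$, $V_\gamma$ is a positive multiple of $X_{\alpha(\gamma),h(\gamma)}$;*

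*(ii) for $\gamma\in E$, $V_\gamma$ is not stable;*

*(iii) $M_\rho<\infty$ for every $\rho\in(2,\infty]$ with $b(\frac12-\frac1\rho)<1-G(\infty)$.*

**Implications.** Suppose that all we know about a network is $M_\rho<\infty$. Then the vertical aggregation needed to guarantee a Gaussian limit has exponent exactly $\rho/(\rho-2)$. This is at least $1$, whereas the threshold in Theorem 2.1 is always below $1$. With finite variance alone, no exponent suffices, and the possible Gaussian sets of convergent networks are precisely the $G_\delta$ sets.

Some preference for Gaussian limits does survive. For a convergent network with $M_2<\infty$, Theorem 3.2 gives $(1+\gamma)\sigma(\gamma)\le\frac12$, that is,
$$\alpha(\gamma)\ge2-\frac{2}{\gamma+2},\qquad\gamma\notin E.$$
So the stability index must approach $2$ as $\gamma$ grows. Every index strictly between this bound and $2$ occurs: apply Theorem 3.3 with $\sigma$ supported at the single point $\gamma$ and $h_0$ close to $1$.

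We do not treat the borderline cases of (3.3), or sets with $\sup F=\gamma^*(\rho)<\infty$.

The proof of Theorem 3.2(a) adapts a counting device familiar from Young's (1907) theorem on right and left cluster values. Falconer's (2002) theorem on tangent fields at almost every point is similar in spirit.

*Proof of Theorem 3.2.*

*Part (a).* Let $\Gamma$ be the set of convergence exponents, and fix $a_\gamma$ for each $\gamma\in\Gamma$. Let $P_{\gamma,T}$ be the law of $Y_{\gamma,T}$ restricted to rational times. The weak topology on such laws has a countable base $\mathcal B$. For $B\in\mathcal B$ and $n\in\mathbb N$, put
$$S(B,n)=\{\gamma\in\Gamma:P_{\gamma,T}\in B\text{ for all real }T\ge n\}.$$
Any set of reals has only countably many points that are isolated in it from the right. Let $E$ be the union of these points over all the sets $S(B,n)$. Then $E$ is countable.

Fix $\gamma\in\Gamma\setminus E$ and an integer $k\ge2$. Choose neighborhoods $B_l\in\mathcal B$ shrinking to the law of $V_\gamma$, and integers $n_l$ with $\gamma\in S(B_l,n_l)$. Since $\gamma\notin E$, there is $\gamma_l>\gamma$ in $S(B_l,n_l)$ so close to $\gamma$ that
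$$T_l:=k^{1/(\gamma_l-\gamma)}\ge n_l .$$
Both $P_{\gamma,T_l}$ and $P_{\gamma_l,T_l}$ lie in $B_l$, so both converge to the law of $V_\gamma$. On the other hand, $T_l^{\gamma_l}=kT_l^\gamma$, and therefore
$$Y_{\gamma,T_l}^{*k}\overset d=\frac{a_{\gamma_l}(T_l)}{a_\gamma(T_l)}\,Y_{\gamma_l,T_l}.$$
By convergence of types at $t=1$, the ratio tends to some $c_k\in(0,\infty)$. Hence $V_\gamma^{*k}\overset d=c_kV_\gamma$ at rational times, and then at all times by the continuity in Lemma 5.1. So $V_\gamma$ is strictly stable, and Lemma 5.3 identifies it.

*Part (b).* We first choose a normalization that is continuous in $\gamma$. Let $J(y)=e^{-y}-1+y$. Since $J(y)/y$ increases and $J(y)/y^2$ strictly decreases,
$$cJ(y)\le J(cy)\le c^2J(y),\qquad c\ge1,\ y\ge 0.$$
Define $a(T,\lambda)$ as the unique solution $a$ of
$$\ln E\,e^{-\mathring A_\lambda(T)/a}=\lambda\iint J(rL_T(s,u)/a)\,ds\,d\mu=1 .\tag{3.4}$$
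This function is continuous, and $c^{1/2}\le a(T,c\lambda)/a(T,\lambda)\le c$ for $c\ge1$. Thus
$$s_T(\gamma):=\ln\frac{a(T,eT^\gamma)}{a(T,T^\gamma)}-\frac12$$
is a continuous function of $\gamma$ with values in $[0,\frac12]$.

Fix $\gamma$. By (5.1), $Ee^{-\theta Y_{\gamma,T}(1)}$ stays bounded as $T\to\infty$, for every $\theta>0$. Uniform integrability and Lemma 5.1 then give
$$\ln Ee^{-\theta Y_{\gamma,T}(1)}\to\ell(\theta):=\tfrac12v\theta^2+d\theta+\int J(\theta y)\,\nu(dy).$$
Here $v$ and $\nu$ are the Gaussian variance and Lévy measure of $V_\gamma(1)$, and $d=-EV_\gamma(1)\ge0$. The function $\ell$ increases continuously and strictly from $0$ to $\infty$. Hence, for each $c>0$,
$$a_\gamma(T)/a(T,cT^\gamma)\to\theta_c:=\ell^{-1}(1/c).\tag{3.5}$$
It follows that $s_T(\gamma)\to\sigma(\gamma):=\ln(\theta_1/\theta_e)-\frac12$. So $\sigma$ is of Baire class one.

We have $\sigma(\gamma)=0$ exactly when $\ell(\theta)/\theta^2$ takes the same value at $\theta_1$ and $\theta_e$. This ratio is strictly decreasing unless $d=0$ and $\nu=0$. By Lemmas 5.1 and 5.3, $\sigma(\gamma)=0$ is therefore equivalent to $V_\gamma$ being Gaussian. If $V_\gamma$ is a multiple of $X_{\alpha,h}$, then $\ell(\theta)=C\theta^\alpha$, so $\sigma(\gamma)=1/\alpha-\frac12$.

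By (3.5) and Lemma 5.2, the continuous function $T\mapsto a(T,T^\gamma)$ is regularly varying, with the index $H(\gamma)$ of that lemma. Since $y\mapsto\ln a(T,e^y)$ is Lipschitz with constant $1$,
$$\int_{\gamma'}^{\gamma}\big(s_T(v)+\tfrac12\big)\,dv=\frac{\ln a(T,T^{\gamma})-\ln a(T,T^{\gamma'})+O(1)}{\ln T}\to H(\gamma)-H(\gamma').$$
By bounded convergence, $H(\gamma)=\gamma/2+G(\gamma)$ for a suitable $h_0$. For $\gamma\notin E$, Lemma 5.3 gives $h=H(\gamma)-\gamma/\alpha=G(\gamma)-\gamma\sigma(\gamma)$. Inequality (3.2) is the statement $h\ge1/\alpha$.

Finally, $J(y)\le y^2/2$, (2.1) and (3.4) give $a(T,\lambda)^2\le\lambda T^2M_2$. So $M_2<\infty$ implies $H(\gamma)\le1+\gamma/2$, which is $G(\gamma)\le1$. $\square$

*Proof of Theorem 3.1.*

*Part (a).* With $s_T$ as above,
$$\mathcal N=\{\sigma>0\}=\bigcup_{k,l\in\mathbb N}\ \bigcap_{T\ge l}\{s_T\ge1/k\},$$
which is an $F_\sigma$ set.

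Now let $\rho>2$, $\gamma>\gamma^*(\rho)$ and $\lambda=T^\gamma$. The variance $v_T$ of $\mathring A_\lambda(T)$ is finite. Since $\int L_T^2\,ds\ge u^2(T-u)^+$, we have $v_T\ge\lambda T/C$ for large $T$. If $\rho<\infty$, then (2.1) gives
$$v_T^{-\rho/2}\,\lambda\iint(rL_T)^\rho\,ds\,d\mu\le CM_\rho\,T^{\rho/2}\lambda^{1-\rho/2}\to0 .$$
If $\rho=\infty$, then $rL_T\le CT=o(v_T^{1/2})$. In either case the Lévy measure of $\mathring A_\lambda(T)/v_T^{1/2}$ satisfies Lindeberg's condition, so this variable is asymptotically normal. Hence $V_\gamma(1)$ is normal, and $V_\gamma$ is Gaussian by Lemma 5.1.

*Part (b).* Write $F=\bigcup_{n\ge1}F_n$ with $F_n$ closed. For $0<c<\frac16$, put
$$\sigma(\gamma)=\frac{c}{(1+\gamma)^2}\sum_{n\ge1}2^{-n}1_{F_n}(\gamma),\qquad h_0=\tfrac12+2c .$$
Replacing $1_{F_n}$ by $(1-k\operatorname{dist}(\cdot,F_n))^+$ and letting $k\to\infty$ shows that $\sigma$ is of Baire class one. Also $\{\sigma>0\}=F$ and $G(\infty)\le\frac12+3c$, and (3.3) holds with $\delta=c$.

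If $\rho=2$, take $b=\infty$. If $\rho>2$, take $b>0$ with $\sup F<b<\gamma^*(\rho)$. Then $b(\frac12-\frac1\rho)<\frac12$, and we choose $c$ so small that $b(\frac12-\frac1\rho)<\frac12-3c$. Theorem 3.3 with $E=\emptyset$ completes the proof. $\square$

The example in Section 1 is the case $\rho=2$, $F=\mathbb Q\cap(0,\infty)$, $c=\frac18$. There $\sigma=0$ almost everywhere, so $G\equiv\frac34$.

## 4. Networks with prescribed limits

We give each session a log-duration $\xi$ and a label $\eta$ that measures how rare it is. On the time scale $T$, with intensity $T^\gamma$, the decisive sessions lie near $(\xi,\eta)=(\ln T,\gamma\ln T)$. Different exponents thus examine different rays in the plane. These rays drift apart, which leaves room to prescribe a different behavior along each.

We specify the accumulated second moment of the rates, rather than the rates themselves. This lets one argument handle both Gaussian and stable limits.

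*Proof of Theorem 3.3.* Lemma 5.4 provides $\xi_*\ge1$, $\varepsilon>0$ and a $C^1$ function $\omega$ on $[\xi_*,\infty)\times[0,\infty)$ with the following properties. Subscripts denote partial derivatives.

- **(W1)** $\omega_\eta\ge0$, $\ \omega_\xi\le-\varepsilon$, and $\omega_\eta-\omega_\xi\le\frac12-\varepsilon$.
- **(W2)** $(h_0-1)\xi\le\omega\le(G(\infty)-1+o(1))\xi$ as $\xi\to\infty$, uniformly in $\eta$. Also $\omega_\eta=0$ for $\eta\ge b\xi$.
- **(W3)** For every $\gamma>0$, $\ \nabla\omega(x+p,\gamma x+q)\to(h(\gamma)-1,\sigma(\gamma))$ as $x\to\infty$, locally uniformly in $(p,q)$.
- **(W4)** If $0<\gamma'<\gamma\wedge b$, then $\omega(\xi,\gamma\xi)-\omega(\xi,\gamma'\xi)\to\infty$ as $\xi\to\infty$.

Put $W=e^{2\omega}$. By (W1), $0\le W_\eta\le(1-2\varepsilon)W$.

*Step 1: the network.* List $E$ without repetition as $\gamma_1,\gamma_2,\dots$. On $\Omega=\{\xi\ge\xi_*,\ \eta\ge\sqrt\xi\}$, consider the measure
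$$e^{-\xi-\eta}\,d\xi\,\Big(d\eta+\sum_k2^{-k}\epsilon_{\gamma_k\xi}(d\eta)\Big),$$
where $\epsilon_y$ is the unit mass at $y$. Let $\mu_0$ be its image under
$$u=e^\xi,\qquad r=\chi(\xi,\eta)\,\big(e^\eta W_\eta(\xi,\eta)\big)^{1/2},$$
with points of rate zero discarded. Here $\chi\in[1,1+1/\xi]$ is chosen measurably so that $r$ is rational, for instance by taking the first admissible rational in a fixed enumeration.

We have $u\ge1$ and $\int u\,d\mu_0\le2\int e^{-\sqrt\xi}\,d\xi<\infty$. By (W2),
$$\int ur^2\,d\mu_0\le8\int_{\xi_*}^\infty\sup_\eta W(\xi,\eta)\,d\xi<\infty .$$
So $\mu_0$ is a network with $M_2<\infty$. For $b<\infty$ and $2<\rho\le\infty$, (W2) also gives
$$re^{-\eta/\rho}\le2\exp\Big\{\xi\Big[b\big(\tfrac12-\tfrac1\rho\big)+G(\infty)-1+o(1)\Big]\Big\}\,1_{\{\eta\le b\xi\}} .$$
This proves (iii) for $\mu_0$.

*Step 2: rescaling.* Fix $\gamma>0$ and abbreviate $\sigma=\sigma(\gamma)$, $h=h(\gamma)$, $\alpha=\alpha(\gamma)$. By (3.3), $1/\alpha<h<1$. Put $x=\ln T\ge\xi_*$ and
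$$a_\gamma(T)=T\big(T^\gamma W(x,\gamma x)\big)^{1/2}.$$
In the coordinates $\xi=x+p$, $\eta=\gamma x+q$, define
$$w_T(p,q)=\frac{W(\xi,\eta)}{W(x,\gamma x)},\qquad r_T(p,q)=\frac{rT}{a_\gamma(T)}=\chi\,\big(e^q\,\partial_qw_T(p,q)\big)^{1/2}.$$
By (W3), for fixed $(p,q)$,
$$w_T\to w:=e^{2(h-1)p+2\sigma q},\qquad r_T\to r_\infty:=\sqrt{2\sigma}\,e^{(h-1)p+q/\alpha}.\tag{4.1}$$
By (W4), for fixed $p$ and $0<\gamma'<\gamma\wedge b$,
$$\sup_{\eta\le\gamma'\xi}w_T(p,q)\le\frac{W(\xi,\gamma'\xi)}{W(\xi,\gamma\xi)}\,w_T(p,\gamma p)\to0 .\tag{4.2}$$

For $\phi$ as in (2.2), let
$$Q(p,r)=e^{-p}\int g(r\phi(s,e^p))\,ds,\qquad S(p)=e^{-p}\int\phi(s,e^p)^2\,ds .$$
Write $p^-=\max(-p,0)$. From (2.1) and the Taylor bounds for $g$,
$$|Q(p,r)|\le C\min\{r^2e^{-p^-},\,r\},\qquad |Q(p,r)+\tfrac12r^2S(p)|\le Cr^3.\tag{4.3}$$

Substitute $s\mapsto Ts$ in (2.2) and note that $T^{1+\gamma}e^{-\xi-\eta}=e^{-p-q}$. The log characteristic function of $Y_{\gamma,T}$ becomes
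$$\Psi_T=\int\Big[\int f_T(p,q)\,dq+\sum_k2^{-k}f_T(p,q_k)\Big]dp,\tag{4.4}$$
where
$$f_T(p,q)=e^{-q}\,Q(p,r_T(p,q))\,1_\Omega(\xi,\eta),\qquad q_k=(\gamma_k-\gamma)x+\gamma_kp .$$

*Step 3: domination.* Integrating (W1) along the segment from $(0,0)$ to $(p,p^-)$ gives
$$w_T(p,p^-)\le e^{p^--2\varepsilon|p|}.$$
For $q\ge p^-$, we also have $w_T(p,q)\le w_T(p,p^-)\,e^{(1-2\varepsilon)(q-p^-)}$. Use the quadratic bound in (4.3) below $p^-$ and the linear bound above it:
$$|f_T(p,q)|\le\begin{cases}Ce^{-p^-}\,\partial_qw_T(p,q),&q\le p^-,\\[2pt] Ce^{-q/2}\,w_T(p,q)^{1/2}\le Ce^{-\varepsilon|p|-\varepsilon(q-p^-)},&q\ge p^-.\end{cases}\tag{4.5}$$
Since $0\le\partial_qw_T\le w_T$, it follows that
$$\int|f_T(p,q)|\,dq+\sup_q|f_T(p,q)|\le Ce^{-\varepsilon|p|},$$
uniformly in $T$. We may therefore take the limit in (4.4) for each fixed $p$ and each fixed $k$.

*Step 4: the integral over $q$.* Fix $p$ and $R>0$. By (4.1) and (4.5),
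$$\int_{-R}^\infty f_T(p,q)\,dq\to\int_{-R}^\infty e^{-q}\,Q(p,r_\infty(p,q))\,dq .$$
For $q\le-R$, we have $r_T\le C_pe^{-R/2}$, with $C_p$ independent of $T$ and $R$. So on $\Omega$, (4.3) gives
$$f_T=-\tfrac12\chi^2\,\partial_qw_T\,\big(S(p)+O(e^{-R/2})\big).$$
Here $\chi\to1$ uniformly in $q$. The derivative $\partial_qw_T$ integrates exactly, and the boundary term at $\eta=\sqrt\xi$ tends to zero by (4.2). Hence
$$\limsup_{T\to\infty}\Big|\int_{-\infty}^{-R}f_T(p,q)\,dq+\tfrac12S(p)\,w(p,-R)\Big|\le C_pe^{-R/2}.$$
Now let $R\to\infty$ and integrate over $p$. There are two cases.

If $\sigma=0$, then $r_\infty=0$ and $w(p,-R)=e^{2(h-1)p}$. With $u=e^p$,
$$\iint f_T\,dq\,dp\to-\frac12\iint\phi(s,u)^2\,u^{2h-4}\,ds\,du .$$
The limit corresponds to a centered Gaussian process with stationary increments. By (2.1), its variance is $Ct^{2h}$, so it is a multiple of $X_{2,h}$.

If $\sigma>0$, then $w(p,-R)\to0$. Substituting $u=e^p$ and $r=r_\infty(p,q)$,
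$$\iint f_T\,dq\,dp\to C\iiint g(r\phi(s,u))\,ds\;u^{-2-\alpha(1-h)}du\;r^{-\alpha-1}dr .$$
By (2.3), this corresponds to a multiple of $X_{\alpha,h}$.

*Step 5: the sum over $k$.* If $\gamma_k>\gamma$, then $q_k\to\infty$, and $f_T(p,q_k)\to0$ by (4.5). If $\gamma_k<\gamma$, then $\gamma_k<\gamma\wedge b$ because $\sigma(\gamma_k)>0$. In this case $f_T(p,q_k)\to0$ by (4.2) and (4.5). This proves (i) for $\mu_0$.

If $\gamma=\gamma_k$, then $\sigma>0$, $q_k=\gamma p$, and
$$f_T(p,q_k)\to e^{-\gamma p}\,Q(p,r_\infty(p,\gamma p)).$$
So $V_\gamma$ exists and is the independent sum of a multiple of $X_{\alpha,h}$ and a compensated session process. In the latter, durations have intensity $2^{-k}u^{-2-\gamma}du$, and the rate is $\sqrt{2\sigma}\,u^{h-1+\gamma/\alpha}$.

The function $K$ in (5.4) is therefore $K(1,y)=Cy^{-\alpha}+K'(y)$. The term $K'$ is positive for small $y$ and is bounded by $\int(u-1)^+u^{-2-\gamma}du<\infty$. If $V_\gamma$ were stable, $K(1,\cdot)$ would be a power function. Letting $y\downarrow0$ would identify it as $Cy^{-\alpha}$, forcing $K'=0$. This contradiction proves (ii) for $\mu_0$.

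*Step 6: Pareto streams.* Split $\mu_0$ into countably many pieces $\mu_j$, each with a single rate $r_j$ and bounded durations. By (3.3), $\frac12<h_0<1$, so we may choose $\alpha_D\in(3-2h_0,2)$. Put
$$\mu=\sum_j\Big(\mu_j+2^{-j}e^{-r_j}\,u^{-\alpha_D-1}1_{\{u\ge1\}}\,du\;\epsilon_{r_j}(dr)\Big).$$
This is a Pareto superposition, and the added part does not affect the finiteness of any $M_\rho$.

By (2.1), the input of the added part over $[0,Tt]$ has variance $O(T^{\gamma+3-\alpha_D})$. By (W2), $a_\gamma(T)^2\ge T^{\gamma+2h_0}$. The added part is thus negligible for every $\gamma$, and $\mu$ has the same limits as $\mu_0$. $\square$

## 5. Technical proofs

The first lemma describes all possible limits of centered inputs. It uses the classical canonical-measure method (Feller, 1971, Chapter XVII), with the duration as an additional coordinate. Note that each $Y_{\gamma,T}$ is the centered input, at unit intensity, of a rescaled network.

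**Lemma 5.1.** *Let $Y_n$ be the centered inputs of networks $\mu_n$ at unit intensity, and suppose $Y_n\xrightarrow{fidi}V$. The Lévy measures $\nu_n$ of $Y_n(1)$ satisfy*
$$\sup_n\int\psi\,d\nu_n<\infty.\tag{5.1}$$
*Moreover, as a process,*
$$V(t)\overset d=V_0(t)+V_1(t)+V_2(t)+t\zeta-td,\tag{5.2}$$
*where $d\ge0$ is a constant and the random terms are independent and centered. They have the following form.*

- *$V_0$ is Gaussian, with nonnegatively correlated increments.*
- *$V_1=\int rL_t\,d\mathring N$, where $N$ has mean measure $ds\,\mu_\infty(du,dr)$ and $\int(1\vee u)\,\psi(r(u\wedge1))\,d\mu_\infty<\infty$.*
- *$V_2$ is a Lévy process with only positive jumps and no Gaussian part.*
- *$\zeta$ is infinitely divisible, with Lévy measure $\nu_\infty$ on $(0,\infty)$ and no Gaussian part.*

*The process $V$ has stationary increments and is continuous in probability. If $V(1)$ is nondegenerate, so is $V(t)$ for every $t>0$. If $V(1)$ is normal, then $V$ is Gaussian.*

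*Proof.* When infinitely divisible laws converge, their truncated second moments and truncated drifts converge at every truncation level $c$ not charged by the limiting Lévy measure (Kallenberg, 2002, Theorem 15.14). Here these quantities are $\int_{y\le c}y^2\,d\nu_n$ and $-\int_{y>c}y\,d\nu_n$. This gives (5.1).

Put $x=r(u\wedge1)$, and let $\pi_n$ be the image of $(1\vee u)\psi(x)\,\mu_n(du,dr)$ under $(u,r)\mapsto(u,x)$. The set of $s$ with $L_1(s,u)\ge(u\wedge1)/2$ has length $1\vee u$. So the mass of $\pi_n$ is at most $4\int\psi\,d\nu_n$. Along a subsequence, $\pi_n$ therefore converges weakly to a finite measure $\pi$ on the compact square $[0,\infty]^2$.

The function $\hat g(x,y)=g(xy)/\psi(x)$ extends continuously to $[0,\infty]\times\mathbb R$, with $\hat g(0,y)=-y^2/2$ and $\hat g(\infty,y)=-iy$. By (2.2), the log characteristic function of $Y_n$ is $\int k_\phi\,d\pi_n$, where
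$$k_\phi(u,x)=\frac1{1\vee u}\int\hat g\Big(x,\frac{\phi(s,u)}{u\wedge1}\Big)\,ds .$$

Let $t_*=\max_jt_j$. The function $\phi(s,u)/(u\wedge1)$ is uniformly bounded and vanishes unless $-u\le s\le t_*$. As $u\to0$, it tends to $\sum_jz_j1_{(0,t_j)}(s)$ for almost every $s$. For large $u$, it equals $\sum_jz_jt_j$ on an interval of length $u-t_*$. Hence $k_\phi$ extends continuously to the square, with
$$k_\phi(0,x)=\int\hat g\Big(x,\sum_jz_j1_{(0,t_j)}(s)\Big)ds,\qquad k_\phi(\infty,x)=\hat g\Big(x,\sum_jz_jt_j\Big).$$
So $V$ has log characteristic function $\int k_\phi\,d\pi$.

The part of $\pi$ on $\{x=0\}$ gives $V_0$. The covariances of its increments are integrals of products of nonnegative functions. On $\{x=\infty\}$ we have $k_\phi=-i\sum_jz_jt_j$, which gives the drift. For $0<x<\infty$, the parts on $\{0<u<\infty\}$, $\{u=0\}$ and $\{u=\infty\}$ give $V_1$, $V_2$ and $t\zeta$, respectively.

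Stationarity of the increments passes to the limit. For $\phi=zL_t$, the kernel $k_\phi$ tends to zero boundedly as $t\downarrow0$, which gives continuity in probability. Finally, each random term of (5.2) that is present is nondegenerate at every $t>0$, and each of $V_1,V_2,t\zeta$ that is present contributes to the Lévy measure of $V(1)$. This proves the last two assertions. $\square$

The next lemma is a standard argument of Lamperti (1962). The resulting invariance is the aggregate similarity of Kaj (2005); see also Puplinskaitė and Surgailis (2016).

**Lemma 5.2.** *If $\gamma$ is a convergence exponent, there is a number $H(\gamma)$ such that, for all $c>0$, $\ a_\gamma(cT)/a_\gamma(T)\to c^{H(\gamma)}$ and*
$$V_\gamma^{*c^\gamma}(c\,\cdot)\overset d=c^{H(\gamma)}V_\gamma .\tag{5.3}$$

*Proof.* We have
$$\frac{a_\gamma(cT)}{a_\gamma(T)}\,Y_{\gamma,cT}\overset d=Y_{\gamma,T}^{*c^\gamma}(c\,\cdot).$$
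The right side converges to $V_\gamma^{*c^\gamma}(c\,\cdot)$, which is nondegenerate at $t=1$ by Lemma 5.1. By convergence of types, the ratio has a limit $\theta(c)\in(0,\infty)$, and $V_\gamma^{*c^\gamma}(c\,\cdot)\overset d=\theta(c)V_\gamma$. The function $\theta$ is multiplicative. It is continuous because $V_\gamma$ is continuous in probability. Hence it is a power. $\square$

**Lemma 5.3.** *If $V_\gamma$ is Gaussian or strictly stable, it is a positive multiple of some $X_{\alpha,h}$, and $h+\gamma/\alpha=H(\gamma)$.*

*Proof.* Write $V=V_\gamma$ and $H=H(\gamma)$.

Suppose first that $V$ is Gaussian. By (5.3), $\operatorname{Var}V(t)=Ct^{2h}$ with $h=H-\gamma/2$. Its increments are stationary and nonnegatively correlated, so
$$2\operatorname{Var}V(1)\le\operatorname{Var}V(2)\le4\operatorname{Var}V(1).$$
Thus $\frac12\le h\le1$. Taking means in (5.3) gives $c^{1+\gamma}d=c^Hd$. Since $H<1+\gamma$, we get $d=0$. So $V$ is a multiple of $X_{2,h}$.

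Now let $V$ be strictly stable with index $\alpha<2$, so that $V^{*c}\overset d=c^{1/\alpha}V$ for all $c>0$. The mean is finite by Lemma 5.1. Hence $\alpha>1$, $d=0$ and $V_0=0$. By (5.3), $V$ is self-similar with exponent $h=H-\gamma/\alpha$.

Let $K(t,y)$ be the mass that the Lévy measure of $(V(t/2),\,V(t)-V(t/2))$ gives to the ray $\{(v,v):v>yt/2\}$. A session has equal positive overlaps with the two halves of $[0,t]$ only if it covers $[0,t]$ or is centered at $t/2$. The second possibility involves a null set of starting times. The Lévy process $V_2$ charges only the axes. Therefore
$$K(t,y)=\int(u-t)^+\,1_{\{r>y\}}\,\mu_\infty(du,dr)+\nu_\infty(y,\infty).\tag{5.4}$$
This identity holds for every process of the form (5.2). In the present case, stability and self-similarity give
$$K(t,y)=\kappa\,y^{-\alpha}\,t^{-\alpha(1-h)}$$
for some finite $\kappa\ge0$.

If $\kappa=0$, then $V=V_2$ is a multiple of $\Lambda_\alpha$. If $\kappa>0$, then $h\le1$, because (5.4) is nonincreasing in $t$. Letting $t\to\infty$ in (5.4) identifies $\nu_\infty$, and differentiating twice in $t$ identifies $\mu_\infty$. There are two cases.

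- If $h=1$, then $\mu_\infty=0$ and $\nu_\infty(y,\infty)=\kappa y^{-\alpha}$.
- If $h<1$, then $\nu_\infty=0$ and $ds\,\mu_\infty$ is a multiple of (2.3). The integrability condition in Lemma 5.1 requires $\int_0^1u^{\alpha h-2}\,du<\infty$, so $h>1/\alpha$.

In both cases $h>1/\alpha$, and $V_1+t\zeta$ is a multiple of $X_{\alpha,h}$. Dividing characteristic functions shows that $V_2$ is also strictly $\alpha$-stable and $h$-self-similar. As it is a Lévy process,
$$2^hV_2(1)\overset d=V_2(2)\overset d=2^{1/\alpha}V_2(1).$$
Hence $V_2=0$. $\square$

It remains to construct the function used in Section 4.

**Lemma 5.4.** *Under the hypotheses of Theorem 3.3, there are $\xi_*\ge1$, $\varepsilon>0$ and a $C^1$ function $\omega$ satisfying (W1)–(W4).*

*Proof.* By (3.3), $h_0\ge\frac12+\delta$, and $\sigma$ lies below the bounded continuous function
$$\bar\sigma(v)=\frac{G(v)-\frac12-\delta}{1+v}.$$
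Put $b_n=n\wedge b$. For all large $n$, we choose Lipschitz functions $\sigma_n$ on $[0,\infty)$ such that

- $\sigma_n>0$ on $[0,b_n)$ and $\sigma_n=0$ on $[b_n,\infty)$;
- $\int_0^n|\sigma_n-\sigma|\le1/n$, and $(1+v)(\sigma_n(v)-\bar\sigma(v))\le1/n$ for all $v$;
- $\sigma_n\to\sigma$ pointwise on $(0,\infty)$.

To obtain them, start from continuous functions converging pointwise to $\sigma$, truncated so as to lie between $0$ and $\bar\sigma$. By bounded convergence, we may pass to a subsequence whose $n$th term is within $1/(2n)$ of $\sigma$ in $L^1(0,n)$. Multiply that term by a continuous cutoff with compact support in $(0,b_n)$, equal to $1$ except very near the endpoints. Approximate the result uniformly by a nonnegative piecewise linear function supported in $(0,b_n)$. Finally, add a sufficiently small positive multiple of $(b_n-v)^+$.

Let $G_n(v)=h_0+\int_0^v\sigma_n$. Then $|G_n-G|\le1/n$ on $[0,n]$. For all $v\ge0$,
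$$h_0\le G_n(v)\le G(\infty)+\frac1n,\qquad G_n(v)-(1+v)\sigma_n(v)\ge\frac12+\delta-\frac2n .\tag{5.5}$$
For $v>n$, the second inequality follows from $\sigma_n(v)=0$ and $h_0\ge\frac12+\delta$.

Next, choose $\xi_n\uparrow\infty$ so rapidly that $\xi_{n+1}\ge e^{2n}\xi_n$ and
$$\operatorname{Lip}(\sigma_n)\vee\operatorname{Lip}(\sigma_{n+1})\le\frac{\xi_n}n,\qquad \min_{[0,\,b_n-1/n]}(\sigma_n\wedge\sigma_{n+1})\ge\frac n{\xi_n}.\tag{5.6}$$
On $[\xi_n,\xi_{n+1}]$, take a $C^1$ function $\vartheta_n$ that increases from $0$ to $1$, has zero derivative at both ends, and satisfies $\xi\vartheta_n'(\xi)\le1/n$. For $\xi$ in this interval, put
$$\tilde\sigma(\xi,v)=(1-\vartheta_n(\xi))\,\sigma_n(v)+\vartheta_n(\xi)\,\sigma_{n+1}(v),\qquad\tilde G(\xi,v)=h_0+\int_0^v\tilde\sigma(\xi,v')\,dv',$$
and define
$$\omega(\xi,\eta)=\xi\,\big(\tilde G(\xi,\eta/\xi)-1\big).$$
This function is $C^1$. With $v=\eta/\xi$,
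$$\omega_\eta=\tilde\sigma(\xi,v),\qquad\omega_\xi=\tilde G(\xi,v)-1-v\tilde\sigma(\xi,v)+\xi\vartheta_n'(\xi)\big(G_{n+1}(v)-G_n(v)\big).\tag{5.7}$$
The last term is $O(1/n)$, uniformly in $v$.

The inequalities (5.5) are preserved by convex combinations. Together with (5.7), they give (W1) for $\varepsilon=\frac12\min\{\delta,1-G(\infty)\}$ and all sufficiently large $\xi$. They also give the bounds in (W2), and $\tilde\sigma(\xi,v)=0$ for $v\ge b$ by construction.

At the point $(x+p,\gamma x+q)$, we have $v=\gamma+O(1/\xi)$, locally uniformly in $(p,q)$. By (5.6), $\tilde\sigma(\xi,v)-\tilde\sigma(\xi,\gamma)=O(1/n)$. So $\tilde\sigma(\xi,v)\to\sigma(\gamma)$ and $\tilde G(\xi,v)\to G(\gamma)$, and (5.7) gives (W3).

Finally, let $\gamma'<\gamma''<\gamma\wedge b$. For large $n$ and $\xi\in[\xi_n,\xi_{n+1}]$, (5.6) yields
$$\omega(\xi,\gamma\xi)-\omega(\xi,\gamma'\xi)\ge\xi\int_{\gamma'}^{\gamma''}\tilde\sigma(\xi,v)\,dv\ge n(\gamma''-\gamma').$$
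This proves (W4). $\square$
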